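\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Elo}{\underline{\mathcal{E}}}
\newcommand{\Eup}{\overline{\mathcal{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Minimax Quantization of Actively Learned Gaussian Linear Models: Twelve Decibels per Bit When Probes Outnumber Parameters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear model that is learned from noisy data and stored with $B$ bits per parameter suffers an excess risk from quantization. For a fixed full-rank design this excess decays as $2^{-2B}$. We show that a learner who chooses its feature vectors adaptively, and has a constant factor more of them than parameters, can make the excess decay as $2^{-4B}$, and no faster.

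Our setting has a $d$-dimensional parameter in a Euclidean ball, Gaussian noise, $n=\lfloor\alpha d\rfloor$ probes of norm at most one, and a random seed shared with the decoder. We let $d\to\infty$ and assume that the signal-to-noise ratio $s$ per probed dimension is at least one. For $\alpha\ge1$ and $u=s2^{-2B}$, the minimax risk exceeds its unquantized value by a fraction $u^2/(u+1-1/\alpha)$, up to universal constants. The best non-adaptive design gives a fraction of order $u$. For $\alpha\le1$, adaptivity gains at most a constant factor.

The upper bound comes from a scalar quantizer and a learner that probes along its own rounding error. The lower bound covers all adaptive designs and all vector quantizers. For large $\alpha$ and small $u$, the two are less than $0.16$ bit per parameter apart.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A model that is trained on one device and used on another must fit the memory of the second device, or the link between the two. Its error then has two sources: the data are noisy, and the estimate is rounded. Saha, Pilanci and Goldsmith \cite{spg}, building on Zhu and Lafferty \cite{zl}, studied this problem for linear regression. A \emph{learner} sends probes $x_1,\dots,x_n\in\R^d$ to an \emph{oracle} and receives
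\begin{equation}\label{eq:npm}\tag{NPM}
y_t=\ip{x_t}{\theta}+v_t,\qquad v_t\stackrel{\rm iid}{\sim}\N(0,\sigma^2),\qquad \theta\in\Theta=\{\theta:\|\theta\|^2\le c^2d\}.
\end{equation}
It then deploys an estimate of $\theta$ that is described by $dB$ bits. The authors of \cite{spg} note that the learner may be the one who designs the probes, as in system identification, but their bounds treat the design as given. For $n\ge d$ unit probes that form a tight frame, their bounds meet. The asymptotic minimax risk per coordinate is then
\begin{equation}\label{eq:passive}
\frac{c^2}{1+s}\,(1+u),\qquad s=\frac{nc^2}{d\sigma^2},\qquad u=s\,2^{-2B}.
\end{equation}
Each additional bit divides the excess by four. This is the familiar rule of six decibels per bit \cite{gn}, and it is attained by learning first and quantizing afterwards.

We ask what changes when each probe may depend on the earlier responses. Without a bit budget nothing changes, and the minimax risk remains $c^2/(1+s)$. With a bit budget, we prove that for probes of norm at most one, $n/d\to\alpha\ge1$, $s\ge1$ and a shared random seed, the asymptotic minimax risk is
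\begin{equation}\label{eq:active}
\frac{c^2}{1+s}\,(1+\mathcal E),\qquad \mathcal E\asymp\frac{u^2}{u+1-1/\alpha},
\end{equation}
where $\asymp$ hides universal constants. At $\alpha=1$ the excess has the same order as in \eqref{eq:passive}. For every fixed $\alpha>1$ it eventually falls by twelve decibels per bit.

To see why, measure variances in units of the learning risk $c^2/(1+s)$. A grid that uses $B$ bits per coordinate then has spacing $\Delta\asymp\sqrt u$. The posterior mean moves as responses arrive, and the learner can choose its last probes so that the mean comes to rest next to a grid point. Moving the mean by $\Delta$ lowers the posterior variance by about $\Delta^2$, so these probes are not wasted. The only loss is that the variance ends up uneven, by about $\Delta^2$ from one direction to another. An even allocation is a smooth minimum of the learning risk, so this unevenness costs only $\Delta^4$.

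We set up the problem in \S\ref{sec:framework}, derive the lower bound in \S\ref{sec:lb}, and give matching algorithms in \S\ref{sec:alg}. The theorems also cover $n<d$. All proofs are in the appendices.

\subsection{Significance and Related Work}

Compression of a source observed through noise goes back to \cite{dt,wz}. Those works show that, for a given experiment, one should compress the posterior mean. The minimax results of \cite{zl,spg} have the same structure. Kipnis, Eldar and Goldsmith \cite{keg} optimize a linear sampler jointly with the code, but the sampler is fixed before any data are seen. In the Gaussian models of this literature the posterior mean is Gaussian, which leads to the $2^{-2B}$ law. An adaptive learner controls the \emph{distribution} of its posterior mean. Equation \eqref{eq:active} measures what that control is worth, and shows that collecting data without regard to the codebook gives the wrong exponent when $\alpha>1$.

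Our probing model is that of adaptive sensing, where adaptivity is known to give little gain in minimax squared error \cite{acd}. Adaptive methods have also been studied when each \emph{observation} is quantized \cite{kd,ls}. Here the learner sees the responses exactly, and only the final model is quantized.

The nearest precedent for our algorithm is level-triggered sampling \cite{fellouris,gk}, in which a process is reported at the moment it reaches a grid level. The scalar limit of our scheme is a barrier stopping rule of Root's type \cite{root}. Steps proportional to the distance from the target are used in the walk on spheres \cite{muller}, and rounding by a Gaussian walk is used in discrepancy theory \cite{lm}. We show that such a walk can be driven by the measurements themselves, using an arbitrarily small fraction of spare probes and no spare energy to first order.

The lower bound must deal with probes in arbitrary directions, whose covariance updates do not commute. We borrow two ideas from work on stochastic localization. One is to track entropy through the log-determinant of a conditional covariance \cite{eldan}. The other is that a martingale with nearly deterministic covariance increments is nearly Gaussian \cite{emz}. Our Lemma~\ref{lem:master} needs control only of the \emph{final} covariance, and it also accounts for the number of probes. We are not aware of earlier bounds on the risk of a quantized estimator under adaptive design.

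\section{Active Model Quantization: An Information-Theoretic Perspective}\label{sec:framework}

\subsection{An Encoder-Decoder Framework with Adaptive Probes}

The learner and the decoder share a seed $\omega$ that is independent of $\theta$ and of the noise. The random codebooks and frames of \cite{zl,spg} use such a seed as well.

\begin{definition}
An \textbf{active $(n,d,B)$-learning code} consists of probing rules $x_t=x_t(\omega,y_1,\dots,y_{t-1})$ with $\|x_t\|\le1$, a message $W=\mathsf E(\omega,y_1,\dots,y_n)$ with at most $2^{dB}$ possible values, and an estimate $\tilde\theta=\mathsf D(\omega,W)\in\Theta$. The code is \textbf{passive} if the probes depend on $\omega$ alone.
\end{definition}

The decoder of an active code is not told which probes were used.

\subsection{A Minimax Formulation of the Excess Risk}

Fix $\alpha,B,c,\sigma>0$ and let $n=\lfloor\alpha d\rfloor$. The minimax risk is
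\[
\mathcal R_d=\inf_{\text{codes}}\ \sup_{\theta\in\Theta}\ \frac1d\,\E\|\tilde\theta-\theta\|^2 .
\]
Our results are stated in terms of
\begin{equation}\label{eq:params}
p=\min\{1,\alpha\},\qquad s=\frac{\alpha c^2}{p\,\sigma^2},\qquad u=s\,2^{-2B/p},\qquad \kappa=1-\frac p\alpha .
\end{equation}
Here $p$ is the fraction of dimensions that can be probed, $s$ is the signal-to-noise ratio per probed dimension, and $\kappa$ is the fraction of spare probes. Define the \textbf{relative excess risk} $\mathcal E_d$ by
\begin{equation}\label{eq:excess}
\mathcal R_d=(1-p)c^2+\frac{p\,c^2}{1+s}\,(1+\mathcal E_d).
\end{equation}
Let $\Elo$ and $\Eup$ be its lower and upper limits as $d\to\infty$. A superscript ``pas'' restricts the infimum to passive codes. Zero excess corresponds to the asymptotic minimax risk without quantization. Indeed, the proof of Lemma~\ref{lem:cost} shows that no estimator does better, and Thm.~\ref{thm:naive} approaches this value as $B\to\infty$.

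Scaling $\theta$ and the responses by a common factor changes none of these quantities. From now on we use units in which
\begin{equation}\label{eq:units}
c^2=1+s,\qquad\text{and hence}\qquad \sigma^2=\frac{\alpha(1+s)}{p\,s}.
\end{equation}

\section{Lower Bound for the Minimax Risk}\label{sec:lb}

As in \cite{zl,spg}, we bound the worst-case risk by the Bayes risk for a Gaussian prior. Let $\theta\sim\N(0,(1+s)I)$ and $\F_t=\sigma(\omega,y_1,\dots,y_t)$. Each probe is a function of the past, so the posterior given $\F_t$ is Gaussian, say $\N(m_t,\Sigma_t)$. It obeys the usual recursion
\begin{equation}\label{eq:kalman}
m_t=m_{t-1}+g_tw_t,\qquad \Sigma_t=\Sigma_{t-1}-w_tw_t^\top,\qquad \Sigma_t^{-1}=\Sigma_{t-1}^{-1}+\sigma^{-2}x_tx_t^\top,
\end{equation}
where
\[
w_t=\frac{\Sigma_{t-1}x_t}{\sqrt{\sigma^2+x_t^\top\Sigma_{t-1}x_t}},\qquad
g_t=\frac{y_t-\ip{x_t}{m_{t-1}}}{\sqrt{\sigma^2+x_t^\top\Sigma_{t-1}x_t}} .
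\]
Both $w_t$ and $\Sigma_t$ are $\F_{t-1}$-measurable. The innovation $g_t$ is standard normal and independent of $\F_{t-1}$, and $\F_t=\sigma(\omega,g_1,\dots,g_t)$. The proof rests on two observations.
\begin{enumerate}
\item A code with small excess risk must end with a posterior covariance close to the identity on the probed dimensions, and with a posterior mean close to a codeword.
\item A martingale with Gaussian steps cannot end close to a small codebook unless its total covariance fluctuates. The fewer steps it takes, the larger the fluctuation must be.
\end{enumerate}
Lemmas~\ref{lem:cost}--\ref{lem:master} make these precise for every finite $d$. Put $d_0=\min\{n,d\}$. In all three lemmas we assume that $s\ge3/4$ and that, under the Gaussian prior, the code satisfies
\begin{equation}\label{eq:bayes}
\E\|\tilde\theta-\theta\|^2\le(d-d_0)(1+s)+d_0(1+\eta)\qquad\text{for some }\eta>0 .
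\end{equation}
The lemmas do not use the condition $\tilde\theta\in\Theta$.

\begin{lemma}\label{lem:cost}
Let $\lambda_1,\dots,\lambda_{d_0}$ be the $d_0$ smallest eigenvalues of $\Sigma_n$. Then
\[
\E\sum_{i=1}^{d_0}\frac{(\lambda_i-1)^2}{\lambda_i}+\E\|m_n-\tilde\theta\|^2\le d_0\eta .
\]
\end{lemma}

\begin{lemma}\label{lem:bits}
For every $\epsilon>0$ and all bounded $\F_{t-1}$-measurable vectors $z_t$,
\[
2dB\ln2+\frac{d_0\eta}{\epsilon}\ \ge\ -\sum_{t=1}^n\E\ln\Big[(1-\ip{z_t}{w_t})^2+z_t^\top\big(\epsilon I+\E[\Sigma_t-\Sigma_n\mid\F_{t-1}]\big)z_t\Big].
\]
\end{lemma}

\begin{lemma}\label{lem:master}
Let $\alpha\ge1$, $\epsilon>0$ and $0<\tau\le1/2$. Let $\varphi:[\epsilon,\infty)\to[0,\infty)$ be nonincreasing and $\Lambda$-Lipschitz. Then
\[
2B\ln2\ \ge\ \int_\epsilon^{\epsilon+s-\tau}\!\varphi(x)\,dx-\alpha\int_\epsilon^\infty\!\Big(\varphi(x)-\frac1x\Big)_+dx-\frac{(1+\tau)\Lambda\eta}{2}-\frac{2\varphi(\epsilon)\eta}{\tau}-\frac\eta\epsilon .
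\]
For a passive code, the term containing $\Lambda$ may be dropped.
\end{lemma}

For passive codes we take $\varphi(x)=1/x$. For active codes this function is too steep near zero, and we replace it there by one of its secant lines.

\begin{theorem}\label{thm:lb}
Let $\alpha,B>0$ and $s\ge1$.
\begin{enumerate}
\item[(a)] The excess risks satisfy
\[
\Elo\ge e^{-10}\,\frac{u^2}{u+\kappa},\qquad \Elo^{\rm pas}\ge e^{-10}\,u .
\]
\item[(b)] If $\alpha>1$, then
\[
\Elo\ge\Big(1-33\sqrt{u/\kappa}\Big)\Big(\frac{\alpha}{\alpha-1}\Big)^{2\alpha-1}u^2,
\qquad\text{where}\quad \Big(\frac{\alpha}{\alpha-1}\Big)^{2\alpha-1}\ge e^2 .
\]
\end{enumerate}
\end{theorem}

The lemmas are proved in App.~\ref{app:cost}--\ref{app:master} and the theorem in App.~\ref{app:lb}. The proofs use the norms of the probes only through the total energy constraint $\sum_t\|x_t\|^2\le n$.

\section{Algorithms for Actively Learning and Quantizing Linear Models}\label{sec:alg}

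We give a passive baseline in \S\ref{sec:naive} and an active code, \textbf{Residual Steering (RS)}, in \S\ref{sec:rs}. Table~\ref{tab:codes} compares them with the lower bounds.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Code & Design & Relative excess risk & As $\alpha\to\infty$, $u\to0$\\
\midrule
Learn, then round (\S\ref{sec:naive}) & passive & $O(u)$ & \\
Lower bound (\S\ref{sec:lb}) & passive & $\Omega(u)$ & \\
\midrule
RS (\S\ref{sec:rs}) & active & $O\big(u^2/(u+\kappa)\big)$ & $\le(11.35+o(1))\,u^2$\\
Lower bound (\S\ref{sec:lb}) & active & $\Omega\big(u^2/(u+\kappa)\big)$ & $\ge(7.38-o(1))\,u^2$\\
\bottomrule
\end{tabular}
\caption{Learning codes and lower bounds for $s\ge1$ and $d\to\infty$, with $u$ and $\kappa$ as in \eqref{eq:params}.}
\label{tab:codes}
\end{table}

Both codes are built from the following four steps, for which we assume $B\ge4p$.

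\textbf{Making the parameter look Gaussian.} The learner first sends $\lceil\sqrt d\rceil$ independent uniformly random unit probes. It averages $y_t^2-\sigma^2$ over them and rounds the result to the nearest $\hat b^2\in\{0,c^2/d,\dots,c^2\}$. This estimates $\|\theta\|^2/d$. The seed supplies a Haar orthogonal matrix $O$ and a standard Gaussian vector $\xi$. The learner then works with
\[
\vartheta=O\theta+\sqrt{c^2-\hat b^2}\;\xi .
\]
To probe $\vartheta$ with $x$, it probes $\theta$ with $O^\top x$ and adds a known number to the response.

\textbf{Simulating probes of unequal norms.} We describe the codes through \emph{virtual probes}, whose norms may exceed one. The \emph{energy} of a set of probes is the sum of their squared norms. The next lemma is a case of the Schur--Horn theorem \cite{horn}.

\begin{lemma}\label{lem:equal}
A batch of $j$ virtual probes with energy $P$, all chosen before any of their responses is seen, can be simulated exactly by $\max\{j,\lceil P\rceil\}$ probes of norm at most one.
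\end{lemma}

\textbf{Learning in groups.} The first $d'$ coordinates of $\vartheta$ are split into groups of a fixed size $K$, where $d'\le pd$ and $d'/d\to p$. The other coordinates are estimated by zero. Each group has its own dither $U$, uniform on $[-\frac12,\frac12]^K$ and drawn from the seed. Let $\mathsf Q$ round to the nearest point of the grid $\Delta(\Z^K+U)$, where
\begin{equation}\label{eq:delta}
\Delta=\frac{\sqrt{2\pi e\,s}}{2^{B/p}-9},\qquad\text{so that}\qquad \Delta^2=\frac{2\pi e\,u}{(1-9\sqrt{u/s})^2}\le90\,u .
\end{equation}
The same \emph{group procedure}, which does not depend on $d$, is run on every group. It sends a fixed number of virtual probes of bounded norm, chosen from that group's dither and earlier responses. It computes a mean $m$ and a covariance $\Sigma$ by \eqref{eq:kalman}, starting from $\N(0,c^2I_K)$. Its output is $\mathsf Q(m)=\Delta(J+U)$ with $J\in\Z^K$.

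\textbf{Getting the quantized model.} The message consists of $\hat b^2$ and the index of the concatenated vector $J$ among the integer vectors of norm at most $\sqrt{d'}(\sqrt s/\Delta+3/2)$. The decoder forms the estimate of $\vartheta$, undoes the shift and the rotation, and projects onto $\Theta$. If $J$ is too long, or if the learner runs out of probes, a failure symbol is sent and the decoder outputs $0$.

\begin{lemma}\label{lem:wrap}
Let $\E_0$ denote expectation for one group whose parameter is drawn from $\N(0,c^2I_K)$. Suppose that $\E_0\tr\Sigma\ge K$. For large $d$, the message takes at most $2^{dB}$ values. If all groups are run to completion, their average energy converges in probability to its $\E_0$-expectation, uniformly over $\theta\in\Theta$. If, in addition, the probability of running out of probes tends to zero uniformly, then the asymptotic relative excess risk of the code is at most
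\[
\frac1K\,\E_0\big[\tr\Sigma+\|m-\mathsf Q(m)\|^2\big]-1 .
\]
\end{lemma}

Lemmas~\ref{lem:equal} and~\ref{lem:wrap} are proved in App.~\ref{app:wrap}.

\subsection{Learning First and Rounding Afterwards}\label{sec:naive}

The baseline uses $K=1$. It probes each coordinate once, with energy $\alpha/p$, and rounds the posterior mean. When $B<4p$ it simply outputs $0$.

\begin{theorem}\label{thm:naive}
For $\alpha,B>0$ and $s\ge1$, we have $\Eup\le\Eup^{\rm pas}\le256\,u$.
\end{theorem}

The proof is in App.~\ref{app:naive}. The constant can be reduced to one by the random codebooks of \cite{zl,spg}. By Thm.~\ref{thm:lb}, the order $u$ is optimal among passive codes, and among all codes when $\alpha\le1$.

\subsection{Residual Steering (RS)}\label{sec:rs}

RS is used when $\alpha>1$ and $u/\kappa$ is below a small constant. Otherwise we use the baseline. Its parameters are a gain $\gamma>0$, a number of rounds $T$ of order $\ln(\kappa/u)$, and a variance $D_0$ slightly above one. Their values are fixed in App.~\ref{app:rs}. The group size $K$ is a common multiple of the block sizes
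\[
k_t=\lceil4t^2/(\alpha-1)\rceil,\qquad t=1,\dots,T .
\]

\textbf{Learning.} Probe each coordinate once, with energy $P_0=\sigma^2(1/D_0-1/c^2)$. The posterior covariance is now $D_0I$.

\textbf{Steering.} At the start of round $t$, compute the rounding error $r=m-\mathsf Q(m)$. Split the group into consecutive blocks of size $k_t$. For each block in turn, let $w$ equal $\gamma r$ on that block and zero elsewhere. With $\Sigma$ the current posterior covariance, send the virtual probe
\begin{equation}\label{eq:probe}
x=\frac{\sigma\,\Sigma^{-1}w}{\sqrt{1-w^\top\Sigma^{-1}w}} .
\end{equation}
By \eqref{eq:kalman}, this replaces $m$ by $m+gw$ and $\Sigma$ by $\Sigma-ww^\top$. The offset of the block from its grid point is thus multiplied by $1+\gamma g$. This factor has mean one, but its typical size is less than one, so the rounding error decays geometrically. Smaller errors can be handled in larger blocks. This keeps the number of steering probes below $(\alpha-1)K/2$, however large $T$ is.

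\textbf{Sharing probes.} The steering probes are weak, and spending a whole sample on each would be wasteful. The covariance updates do not depend on the responses, so all probes of a round are known when the round starts. We put them in one batch with some learning probes of the next group and apply Lemma~\ref{lem:equal}.

\begin{theorem}\label{thm:rs}
Let $\alpha,B>0$ and $s\ge1$.
\begin{enumerate}
\item[(a)] For a universal constant $C$,
\[
\Eup\le C\,\frac{u^2}{u+\kappa}.
\]
\item[(b)] For every $\chi>0$ there are $\alpha_0,u_0>0$, depending only on $\chi$, such that
\[
\Eup\le\Big(\frac{7\pi^2}{45}\,e^2+\chi\Big)u^2\qquad\text{whenever }\alpha\ge\alpha_0\text{ and }u\le u_0 .
\]
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:lb} and~\ref{thm:rs} give \eqref{eq:active}. They also determine the \textbf{threshold bit-budget} $B_{thr}(\eta)=\inf\{B:\Eup\le\eta\}$. For $\alpha\ge1$, $s\ge1$ and $0<\eta\le1$, solving for $u$ gives
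\[
B_{thr}(\eta)=\frac12\log_2s+\frac14\log_2\frac1{\eta(\eta+\kappa)}+O(1),\qquad
B^{\rm pas}_{thr}(\eta)=\frac12\log_2s+\frac12\log_2\frac1\eta+O(1).
\]
For fixed $\alpha>1$ and $s$, an active learner therefore needs asymptotically half as many bits as a passive one as $\eta\to0$. For large $\alpha$ and small $\eta$, the two parts (b) give
\[
0.72<B_{thr}(\eta)-\frac12\log_2s-\frac14\log_2\frac1\eta<0.88 .
\]

\section{Conclusions}

For Gaussian noise, $s\ge1$ and $d\to\infty$, we determined the excess risk of quantizing an actively learned linear model, up to universal constants, for every bit budget and every sampling ratio. Adaptive probing does not lower the learning risk. It does double the exponent of the excess risk once there are a constant factor more probes than parameters.

We did not determine the exact constant in front of $u^2$. For large $\alpha$ our bounds on it differ by the factor $7\pi^2/45\approx1.54$. The regime $s<1$, non-Gaussian noise, and limits on the number of adaptive rounds are not treated here.

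\appendix

\section{Proof of Lemma \ref{lem:cost}: The cost of an uneven posterior}\label{app:cost}

The matrix $\sum_tx_tx_t^\top$ has rank at most $d_0$, so the other $d-d_0$ eigenvalues of $\Sigma_n$ equal $1+s$. By \eqref{eq:units}, \eqref{eq:kalman} and $np/\alpha\le d_0$,
\[
\sum_{i\le d_0}\frac1{\lambda_i}\le\frac{d_0}{1+s}+\frac n{\sigma^2}\le\frac{d_0}{1+s}+\frac{d_0s}{1+s}=d_0 .
\]
Since $(\lambda-1)^2/\lambda=\lambda-2+1/\lambda$, it follows that $\sum_i(\lambda_i-1)^2/\lambda_i\le\sum_i\lambda_i-d_0$. The estimate is $\F_n$-measurable, so
\[
\E\|\tilde\theta-\theta\|^2=(d-d_0)(1+s)+\E\sum_i\lambda_i+\E\|m_n-\tilde\theta\|^2 .
\]
Combining these two facts with \eqref{eq:bayes} proves the lemma. \qed

\section{Proof of Lemma \ref{lem:bits}: Mutual information and the bit budget}\label{app:bits}

Let $Z=m_n+\sqrt\epsilon\,\xi$, where $\xi\sim\N(0,I)$ is independent of everything else. Write $g=(g_1,\dots,g_n)$, and measure information in nats. Given $(\omega,g)$, the law of $Z$ is $\N(m_n,\epsilon I)$. The law $\N(\tilde\theta,\epsilon I)$ depends only on $(\omega,W)$, so the expected relative entropy between these two laws bounds $I(Z;g\mid W,\omega)$. By Lemma~\ref{lem:cost},
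\[
I(Z;g\mid\omega)\le H(W\mid\omega)+I(Z;g\mid W,\omega)\le dB\ln2+\frac{\E\|m_n-\tilde\theta\|^2}{2\epsilon}\le dB\ln2+\frac{d_0\eta}{2\epsilon}.
\]
The chain rule gives $I(Z;g\mid\omega)=\sum_tI(Z;g_t\mid\F_{t-1})$. Given $\F_{t-1}$, the variable $g_t$ is standard normal. The normal law maximizes entropy for a given second moment, so
\[
2I(Z;g_t\mid\F_{t-1})\ge-\E\ln\E\big[(g_t-\ip{z_t}{Z-m_{t-1}})^2\mid\F_{t-1}\big].
\]
Finally,
\[
g_t-\ip{z_t}{Z-m_{t-1}}=(1-\ip{z_t}{w_t})g_t-\sum_{j>t}\ip{z_t}{w_j}g_j-\sqrt\epsilon\,\ip{z_t}{\xi}.
\]
The terms on the right are orthogonal given $\F_{t-1}$, and $\sum_{j>t}w_jw_j^\top=\Sigma_t-\Sigma_n$. The conditional second moment is therefore the bracket in the lemma. \qed

\section{Proof of Lemma \ref{lem:master}: A spectral potential for adaptive designs}\label{app:master}

Here $d_0=d$. Let $\bar\Sigma$ be obtained from $\Sigma_n$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda,1+\tau\}$. For all $\lambda>0$,
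\[
(\min\{\lambda,1+\tau\}-1)^2\le(1+\tau)\frac{(\lambda-1)^2}\lambda,\qquad
(\lambda-1-\tau)_+\le\frac2\tau\,\frac{(\lambda-1)^2}\lambda .
\]
Both are immediate for $\lambda\le1+\tau$. For larger $\lambda$ they follow from $(\lambda-1)/\lambda\ge\tau/(1+\tau)$. Lemma~\ref{lem:cost} now gives
\begin{equation}\label{eq:trunc}
\E\|\bar\Sigma-I\|_F^2\le(1+\tau)d\eta,\qquad \E\tr(\Sigma_n-\bar\Sigma)\le2d\eta/\tau .
\end{equation}
Define $f(x)=\int_\epsilon^x\varphi$ and $A=\int_\epsilon^\infty(\varphi(x)-1/x)_+\,dx$. We may assume $A<\infty$. Also define
\[
\Gamma_t=\epsilon I+\Sigma_t-\E[\bar\Sigma\mid\F_t],\qquad
\Gamma_t'=\E[\Gamma_t\mid\F_{t-1}]=\Gamma_{t-1}-w_tw_t^\top .
\]
Since $\Sigma_t\succeq\Sigma_n\succeq\bar\Sigma$, we have $\Gamma_t\succeq\epsilon I$ and $\Gamma'_t\succeq\epsilon I+\E[\Sigma_t-\Sigma_n\mid\F_{t-1}]$.

\textbf{The information in one probe.} By the matrix determinant lemma,
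\[
\min_z\big\{(1-\ip z{w_t})^2+z^\top\Gamma'_tz\big\}=\frac1{1+w_t^\top(\Gamma_t')^{-1}w_t}=\frac{\det\Gamma'_t}{\det\Gamma_{t-1}} .
\]
The minimizer $z_t=\Gamma_{t-1}^{-1}w_t$ is bounded and $\F_{t-1}$-measurable. Lemma~\ref{lem:bits} yields
\begin{equation}\label{eq:logdet}
2dB\ln2+\frac{d\eta}\epsilon\ge\sum_{t=1}^n\E\big[\ln\det\Gamma_{t-1}-\ln\det\Gamma'_t\big].
\end{equation}

\textbf{Each probe has rank one.} Let $\mu_i$ and $\mu'_i$ be the eigenvalues of $\Gamma_{t-1}$ and $\Gamma'_t$ in decreasing order. They interlace: $\mu_1\ge\mu'_1\ge\mu_2\ge\dots\ge\mu'_d\ge\epsilon$. The intervals $(\mu'_i,\mu_i)$ are therefore disjoint, and
\begin{equation}\label{eq:interlace}
\ln\det\Gamma_{t-1}-\ln\det\Gamma'_t=\sum_i\int_{\mu'_i}^{\mu_i}\frac{dx}x\ \ge\ \tr f(\Gamma_{t-1})-\tr f(\Gamma'_t)-A .
\end{equation}

\textbf{The effect of adaptivity.} If $h$ is convex on an interval, then $M\mapsto\tr h(M)$ is convex on symmetric matrices with spectrum in that interval \cite{carlen}. We apply this to $h(x)=f(x)+\Lambda x^2/2$. Conditional Jensen's inequality gives
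\begin{equation}\label{eq:jensen}
\E\tr f(\Gamma'_t)\le\E\tr f(\Gamma_t)+\frac\Lambda2\,\E\|\Gamma_t-\Gamma'_t\|_F^2 .
\end{equation}
The matrices $\Gamma'_t-\Gamma_t$ are the increments of the martingale $\E[\bar\Sigma\mid\F_t]$. Hence
\[
\sum_t\E\|\Gamma_t-\Gamma'_t\|_F^2=\E\big\|\bar\Sigma-\E[\bar\Sigma\mid\F_0]\big\|_F^2\le\E\|\bar\Sigma-I\|_F^2\le(1+\tau)d\eta .
\]
For a passive code $\bar\Sigma$ is $\F_0$-measurable, and this sum is zero.

\textbf{Completing the proof.} Insert \eqref{eq:interlace} and \eqref{eq:jensen} into \eqref{eq:logdet}. The sum telescopes to
\[
2dB\ln2+\frac{d\eta}\epsilon\ge\E\tr f(\Gamma_0)-\E\tr f(\Gamma_n)-nA-\frac{(1+\tau)\Lambda d\eta}2 .
\]
We have $\Gamma_0\succeq(\epsilon+s-\tau)I$, so $\tr f(\Gamma_0)\ge d\,f(\epsilon+s-\tau)$. We also have $\Gamma_n=\epsilon I+\Sigma_n-\bar\Sigma$ and $f(\epsilon+x)\le\varphi(\epsilon)x$. So \eqref{eq:trunc} gives $\E\tr f(\Gamma_n)\le2\varphi(\epsilon)d\eta/\tau$. Divide by $d$ and use $n\le\alpha d$. \qed

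\section{Proof of Theorem \ref{thm:lb}: Minimax lower bound}\label{app:lb}

We first show that, for $s\ge3/4$, every $\eta>0$ that satisfies \eqref{eq:bayes} obeys the stated bounds.

\textbf{The secant test function.} Suppose that $\alpha>1$ and $\eta\le\kappa/16$. Put
\[
\tau=(\eta/\kappa)^{1/4}\le\tfrac12,\qquad h_1=\tau^2,\qquad h_0=\kappa h_1,\qquad \epsilon=\tau h_0,
\]
so that $h_0h_1=\eta$. Let $\varphi(x)=(h_0+h_1-x)/\eta$ for $0\le x\le h_1$, and $\varphi(x)=1/x$ for $x\ge h_1$. This function is nonincreasing, $(1/\eta)$-Lipschitz and at most $2/h_0$. It exceeds $1/x$ exactly on $(h_0,h_1)$, and
\[
\int_0^{h_1}\varphi=1+\frac1{2\kappa},\qquad
\int_\epsilon^\infty\Big(\varphi-\frac1x\Big)_+=\frac1{2\kappa}-\frac\kappa2+\ln\kappa .
\]
We have $\int_0^\epsilon\varphi\le2\tau$, $\ 2\varphi(\epsilon)\eta/\tau\le4\tau$ and $\eta/\epsilon=\tau$. Since $s\ge3/4$, we also have $h_1\le s-\tau$ and $\ln(s-\tau)\ge\ln s-2.2\tau$. Lemma~\ref{lem:master} gives
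\[
2B\ln2\ge\ln\frac s{h_1}-\alpha\ln\kappa+\Big[\frac12-\frac{\alpha-1}{2\kappa}+\frac{\alpha\kappa}2\Big]-10\tau .
\]
The bracket vanishes because $\alpha\kappa=\alpha-1$. Thus $h_1\ge e^{-10\tau}\kappa^{-\alpha}u$. Since $\eta=\kappa h_1^2$,
\begin{equation}\label{eq:key}
\eta\ge e^{-20\tau}\,\kappa^{1-2\alpha}\,u^2 .
\end{equation}
The inequality of Lemma~\ref{lem:master} remains true if the coefficient $\alpha$ in it is increased. So for any $\alpha\ge1$, the same calculation proves \eqref{eq:key} with $(\alpha,\kappa)$ replaced by any pair $\alpha'\ge\alpha$, $\kappa'=1-1/\alpha'$ for which $\kappa'\ge16\eta$. The value of $u$ is unchanged.

\textbf{Part (a) for $\alpha\ge1$.} If $\eta<1/16$, take $\kappa'=\max\{\kappa,16\eta\}$. Then \eqref{eq:key} gives $\eta\kappa'\ge e^{-10}u^2$. So either $\eta\kappa\ge e^{-10}u^2$ or $\eta\ge e^{-5}u/4$. If $\eta\ge1/16$, the Gaussian distortion-rate bound gives $1+\eta\ge(1+s)2^{-2B}\ge u$, and so $\eta\ge u/17$. In all cases $\eta\ge e^{-10}u^2/(u+\kappa)$.

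For a passive code, use Lemma~\ref{lem:master} with $\varphi(x)=1/x$, $\epsilon=\eta$ and $\tau=1/2$. This gives $2B\ln2\ge\ln(s/(3\eta))-5$, that is, $\eta\ge u/(3e^5)$.

\textbf{Part (a) for $\alpha<1$.} Now $d_0=n$ and $\kappa=0$. The Gram matrix $G=(\ip{w_i}{w_j})_{i,j\le n}$ has eigenvalues $1+s-\lambda_i$. Apply Lemma~\ref{lem:bits} with $z_t=w_t/s$ and $\epsilon=\eta$. The expectations of the $n$ brackets sum to at most
\[
\frac{\E\|sI-G\|_F^2+\eta\,\E\tr G}{s^2}\le\frac{\E\sum_i(\lambda_i-1)^2+n\eta(1+s)}{s^2}\le\frac{2n\eta(1+s)}{s^2}\le\frac{5n\eta}s .
\]
The middle step uses $\lambda_i\le1+s$ and Lemma~\ref{lem:cost}. By Jensen's inequality, $2dB\ln2+n\ge n\ln(s/(5\eta))$. Hence $\eta\ge s2^{-2dB/n}/(5e)$, and the right side tends to $u/(5e)$.

\textbf{Part (b).} The elementary bounds $\frac2{2\alpha-1}\le\ln\frac\alpha{\alpha-1}\le\frac1{\alpha-1}$ give $e^2\le\kappa^{1-2\alpha}\le e^2/\kappa$. We may assume $33\sqrt{u/\kappa}<1$ and $\eta\le\kappa^{1-2\alpha}u^2$, since otherwise there is nothing to prove. Then $(\eta/\kappa)^{1/4}\le\sqrt{eu/\kappa}\le1/2$. The claim follows from \eqref{eq:key} and $20\sqrt e<33$.

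\textbf{From the Bayes risk to the minimax risk.} Let $s\ge1$, and choose $c_0<c$ with $s_0=sc_0^2/c^2\ge3/4$. Under the prior $\N(0,c_0^2I)$, the event $\theta\notin\Theta$ has probability $o(1)$. Since $\tilde\theta\in\Theta$, the loss $\|\tilde\theta-\theta\|^2/d$ has a bounded second moment. By Cauchy--Schwarz, the Bayes risk of any code is at most its worst-case risk plus $o(1)$. After a change of units, the bounds above apply to this prior with $s_0$ in place of $s$. They are continuous in $c_0$. Letting $d\to\infty$ and then $c_0\to c$ proves the theorem. \qed

\section{Proofs of Lemmas \ref{lem:equal} and \ref{lem:wrap}: Reduction to one Gaussian group}\label{app:wrap}

\textbf{Lemma \ref{lem:equal}.} Pad the batch with zero probes, so that it forms a matrix $X$ with $\max\{j,\lceil P\rceil\}$ rows. The mean squared row norm is at most one. If one row is above the mean, another is below it. Rotating these two rows through a right angle exchanges their norms, so at some intermediate angle the first has exactly the mean squared norm. Fix that row and repeat with the others. This produces an orthogonal matrix $R$ such that all rows of $RX$ have norm at most one. Probe with those rows and multiply the response vector by $R^\top$. The result is $X\vartheta+R^\top v$. Given the past, $R^\top v$ is again $\N(0,\sigma^2I)$. \qed

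\medskip
\textbf{Lemma \ref{lem:wrap}.} A ball of radius $\rho\sqrt{d'}$ in $\R^{d'}$ has volume at most $(2\pi e\rho^2)^{d'/2}$. Placing a unit cube around each admissible integer vector shows that their number is at most
\[
\big[\sqrt{2\pi e}\,(\sqrt s/\Delta+2)\big]^{d'}\le(2^{B/p}-0.7)^{pd}.
\]
This is exponentially smaller than $2^{dB}$, which leaves room for $\hat b^2$ and the failure symbol.

For the uniform statements, it suffices to consider an arbitrary sequence of parameters in $\Theta$ along which $\|\theta\|^2/d$ converges, say to $b^2$. The first $\lceil\sqrt d\rceil$ responses are independent, have bounded fourth moments, and satisfy $\E y_t^2=\|\theta\|^2/d+\sigma^2$. So $\hat b^2\to b^2$ in probability. The vector $O\theta$ is uniform on a sphere, so any $2K$ of its coordinates converge in law to $\N(0,b^2I)$. It follows that the coordinates of $\vartheta$ are exchangeable, that their moments of each order are bounded, and that any $2K$ of them converge in law to $\N(0,c^2I)$.

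Run all groups to completion. Let $Y_j$ be the squared error, the energy, or $\|J\|^2$ of group $j$, and let $\vartheta_{(j)}$ be that group's parameter. Given $\vartheta$, the $Y_j$ are independent, and $\E[Y_j\mid\vartheta]=F(\vartheta_{(j)})$ for a fixed function $F$. The procedure uses a fixed number of bounded probes, which has two consequences.
\begin{itemize}
\item By \eqref{eq:kalman}, $\|m\|$ is at most a constant times the sum of $\|\vartheta_{(j)}\|$ and the absolute values of the group's noise variables. Hence $\E[Y_j^2\mid\vartheta]=O(1+\|\vartheta_{(j)}\|^4)$.
\item The relative entropy between the laws of the responses under two parameters is at most a constant times their squared distance. With the moment bound, this shows that $F$ is continuous.
\end{itemize}
Therefore $\E Y_1\to\E_0Y$, $\ \E Y_1Y_2\to(\E_0Y)^2$, and $\E Y_1^2$ is bounded. By exchangeability, the average of the $Y_j$ converges to $\E_0Y$ in $L^2$. This proves the claim about energy.

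Next, $\E_0\|m\|^2=Kc^2-\E_0\tr\Sigma\le Ks$ and $\|\Delta J-m\|_\infty\le\Delta$. So $\E_0\|J\|^2\le K(\sqrt s/\Delta+1)^2$, and the concatenated vector is admissible with probability tending to one. A failure costs at most $c^2$ per coordinate, so failures add $o(1)$ to the risk. Projection onto $\Theta$ does not increase the error. Each coordinate estimated by zero contributes $c^2+o(1)$. Each group contributes $\E_0[\tr\Sigma+\|m-\mathsf Q(m)\|^2]+o(1)$. Comparing with \eqref{eq:excess} and \eqref{eq:units} completes the proof. \qed

\section{Proof of Theorem \ref{thm:naive}: Baseline guarantee}\label{app:naive}

If $B<4p$, the zero estimate has relative excess risk $s\le256u$. Otherwise take $d'=\lfloor pd-2\sqrt d\rfloor$ and put all $d'$ virtual probes in one batch. Since $\alpha/p\ge1$, Lemma~\ref{lem:equal} shows that the code uses $\lceil\sqrt d\rceil+\lceil d'\alpha/p\rceil\le n$ probes for large $d$. These probes depend only on the seed. By \eqref{eq:units}, each posterior variance equals one. Because of the dither, the rounding error is uniform on $[-\Delta/2,\Delta/2]$. Lemma~\ref{lem:wrap} and \eqref{eq:delta} bound the excess by $\Delta^2/12\le8u$. \qed

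\section{Proof of Theorem \ref{thm:rs}: Residual Steering guarantee}\label{app:rs}

For all real $x$ we have $|1+x|^{1/2}\le1+x/2-x^2/8+C|x|^3$ with a universal constant $C$. So there is a universal $\gamma_0\in(0,1]$ such that, for $g\sim\N(0,1)$,
\begin{equation}\label{eq:contract}
\E|1+\gamma g|^{1/2}\le\varrho:=1-\gamma^2/10\qquad\text{for }0<\gamma\le\gamma_0 .
\end{equation}
Fix such a $\gamma$, and let $C_\gamma$ denote constants that depend on $\gamma$ alone. Assume that $\alpha>1$ and that $\nu=u/\kappa$ is at most a sufficiently small constant $\nu_\gamma<1$. Then $p=1$, and $B\ge4$ because $2^{-2B}\le u\le\nu$. Set
\[
T=\Big\lceil\frac{2\ln(1/\nu)}{\ln(1/\varrho)}\Big\rceil,\qquad \zeta=\frac{5T^3\Delta^2}\kappa .
\]
Then $\varrho^T\le\nu^2$ and $\zeta\le C_\gamma\nu\ln^3(1/\nu)\le1/2$. Note also that $k_t\le5t^2/\kappa$. Choose a common multiple $K$ of $k_1,\dots,k_T$ such that
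\begin{equation}\label{eq:K}
K\ge6T,\qquad K\sigma^2u\nu^2/2>T+1 .
\end{equation}

\subsection{Analyzing one group}

Let $r^{(t)}$ be the rounding error after round $t$. Let $V_t$ be the sum of the matrices $ww^\top$ used in round $t$, and let $V=\sum_{t\le T}V_t$. The final covariance is $\Sigma=D_0I-V$.

\textbf{The probes are well defined.} The vectors $w$ of one round have disjoint supports, so $\|V_t\|\le k_t\Delta^2$. Hence $\|V\|\le\zeta$ for every sequence of responses. If $D_0\ge1$, the covariance therefore stays above $(1-\zeta)I$. In particular $w^\top\Sigma^{-1}w<1$ in \eqref{eq:probe}. By the last identity in \eqref{eq:kalman}, every virtual probe has squared norm at most $2\sigma^2$.

\textbf{The rounding error contracts.} Under $\E_0$, the dither makes $r^{(0)}$ uniform on $[-\Delta/2,\Delta/2]^K$. Each round multiplies each block by an independent factor $1+\gamma g$ and reduces the result modulo $\Delta$. The law of $V$ therefore does not depend on $D_0$. In each coordinate,
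\[
|r_i^{(t)}|\le\min\big\{|1+\gamma g|\,|r_i^{(t-1)}|,\ \Delta/2\big\}.
\]
By \eqref{eq:contract} and induction,
\begin{equation}\label{eq:moments}
\E_0|r_i^{(t)}/\Delta|^q\le\E_0|r_i^{(t)}/\Delta|^{1/2}\le\varrho^t\qquad\text{for all }q\ge1/2 .
\end{equation}
Cauchy--Schwarz within each block gives
\begin{equation}\label{eq:Vt}
\E_0\|V_t\|_F^2\le k_t\sum_i\E_0|r_i^{(t-1)}|^4\le K\,\frac{5t^2}\kappa\,\Delta^4\varrho^{t-1}.
\end{equation}
Put $\bar v=\E_0\tr V/K$ and $\delta^2=\E_0\|V-\bar vI\|_F^2/K$. By \eqref{eq:moments}, \eqref{eq:Vt} and Minkowski's inequality,
\begin{equation}\label{eq:dv}
\bar v\le\frac{\gamma^2\Delta^2}{1-\varrho}=10\Delta^2,\qquad
\delta\le\Delta^2\sqrt{5/\kappa}\,\sum_{t\ge1}t\varrho^{(t-1)/2}\le\frac{C_\gamma u}{\sqrt\kappa}.
\end{equation}

\textbf{Risk and energy.} We now set
\[
D_1=1+\frac{\delta^2}{1-\zeta}+u\nu^2,\qquad D_0=D_1+\bar v .
\]
Then $1\le D_1\le D_0\le1+C_\gamma u\le2$, and $\E_0\tr\Sigma=KD_1$. Apply the identity
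\[
\frac1\lambda=\frac1{D_1}-\frac{\lambda-D_1}{D_1^2}+\frac{(\lambda-D_1)^2}{D_1^2\lambda}
\]
to the eigenvalues of $\Sigma$, and sum. The linear term has mean zero, so
\[
\frac1K\E_0\tr\Sigma^{-1}\le\frac1{D_1}\Big(1+\frac{\delta^2}{1-\zeta}\Big)\le1-\frac{u\nu^2}2 .
\]
By \eqref{eq:kalman}, the energy of the group is $\sigma^2(\tr\Sigma^{-1}-K/c^2)$. By \eqref{eq:units}, $\sigma^2(1-1/c^2)=\alpha$. Hence \eqref{eq:K} gives
\begin{equation}\label{eq:energy}
\E_0[\text{energy}]+T+1<\alpha K .
\end{equation}

\subsection{Counting the probes, and the proof of part (a)}

Since $s\ge1$, we have $\sigma^2\le2\alpha$. Using $\alpha u=(\alpha-1)\nu$, the energy of a learning probe satisfies
\[
P_0=\alpha-\sigma^2(1-1/D_0)\ge\alpha-C_\gamma\alpha u\ge1+\frac{\alpha-1}2 .
\]
Round $t$ has $K/k_t$ steering probes. Batch them with
\[
\ell_t=\Big\lceil\frac{2K}{(\alpha-1)k_t}\Big\rceil\le\frac K{2t^2}+1
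\]
learning probes of the next group. There are enough of these, because $\sum_t\ell_t\le\pi^2K/12+T\le K$. The energy of the batch is at least $\ell_tP_0\ge\ell_t+K/k_t$, which is its size. The remaining learning probes of the next group form one more batch, whose energy is also at least its size. By Lemma~\ref{lem:equal}, each batch costs at most its energy plus one.

The learning probes of the first group and the steering rounds of the last group are batched on their own. This adds a number of probes that does not grow with $d$. With $d'=K\lfloor d/K\rfloor$, the total number of probes is therefore at most
\[
\sum_{\text{groups}}(\text{energy}+T+1)+O(\sqrt d).
\]
By \eqref{eq:energy} and Lemma~\ref{lem:wrap}, this is at most $n$ with probability tending to one, uniformly over $\Theta$. Lemma~\ref{lem:wrap} and \eqref{eq:moments} now give
\begin{equation}\label{eq:final}
\Eup\le D_1-1+\Delta^2\varrho^T\le\frac{\delta^2}{1-\zeta}+91\,u\nu^2 .
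\end{equation}

Take $\gamma=\gamma_0$. If $u\le\nu_{\gamma_0}\kappa$, then \eqref{eq:dv} and \eqref{eq:final} give $\Eup\le Cu^2/\kappa\le2Cu^2/(u+\kappa)$. Otherwise Thm.~\ref{thm:naive} gives
\[
\Eup\le256u\le256\,(1+1/\nu_{\gamma_0})\,\frac{u^2}{u+\kappa}.
\]
This second case includes every $\alpha\le1$. Part (a) follows.

\subsection{The Brownian limit, and the proof of part (b)}

Let $\beta$ be a standard Brownian motion started uniformly in $[0,1]$. Define stopping times
\[
S_0=0,\qquad S_{t+1}=S_t+\gamma^2\operatorname{dist}(\beta_{S_t},\Z)^2,\qquad S_\infty=\lim_tS_t .
\]
The sequence $\operatorname{dist}(\beta_{S_t},\Z)$ is the same Markov chain as $|r_i^{(t)}|/\Delta$, and it satisfies \eqref{eq:moments} for all $t$. Since $1-\varrho^{1/4}\ge\gamma^2/40$,
\begin{equation}\label{eq:tail}
\|S_\infty-S_t\|_{L^4}\le\gamma^2\sum_{j\ge t}\varrho^{j/4}\le40\,\varrho^{t/4}.
\end{equation}

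\textbf{Large $\alpha$ and small $u$.} Keep $\gamma$ fixed, and let $\alpha\to\infty$ and $u\to0$ at any relative speed, with any $s\ge1$. Then $\kappa\to1$, $\zeta\to0$, $u\nu^2=o(u^2)$ and $\Delta^2/u\to2\pi e$. Also $T_0=\min\{T,\lfloor\sqrt{\alpha-1}/2\rfloor\}\to\infty$. The first $T_0$ rounds have $k_t=1$. So $\sum_{t\le T_0}V_t$ is diagonal, with entries distributed as $\Delta^2S_{T_0}$. By \eqref{eq:Vt} and Minkowski's inequality, the later rounds change $\delta$ by $o(\Delta^2)$. Hence $\delta^2/\Delta^4\to\operatorname{Var}S_\infty$, and \eqref{eq:final} gives
\begin{equation}\label{eq:limsup}
\limsup\ \Eup/u^2\le(2\pi e)^2\operatorname{Var}S_\infty .
\end{equation}

\textbf{Small $\gamma$.} Let $S_*$ be the first time that $\beta$ hits $\Z$. Since $S_\infty$ is finite, the distances tend to zero. So $\beta_{S_\infty}\in\Z$ and $S_*\le S_\infty$. Let $H_t$ be the event $S_t<S_*\le S_{t+1}$. On this event the Brownian motion travels $1/\gamma$ standard deviations within one step, so $\mathbb P(H_t)\le4e^{-1/(2\gamma^2)}$. If no $H_t$ occurs, then $S_*=S_\infty$ almost surely. H\"older's inequality and \eqref{eq:tail} give
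\[
\|S_\infty-S_*\|_{L^2}\le\sum_{t\ge0}\mathbb P(H_t)^{1/4}\,\|S_\infty-S_t\|_{L^4}=O\big(\gamma^{-2}e^{-1/(8\gamma^2)}\big),
\]
which tends to zero with $\gamma$.

Let $M_1(x)$ and $M_2(x)$ be the first two moments of $S_*$ from a starting point $x\in[0,1]$. They vanish at the endpoints and solve $M_1''=-2$ and $M_2''=-4M_1$. Thus $M_1(x)=x(1-x)$ and $M_2(x)=(x-2x^3+x^4)/3$. Averaging over $x$ gives
\[
\operatorname{Var}S_*=\frac1{15}-\frac1{36}=\frac7{180}.
\]
The right side of \eqref{eq:limsup} therefore tends to $7\pi^2e^2/45$ as $\gamma\to0$. Given $\chi$, choose $\gamma$ first and then $\alpha_0$ and $u_0$. \qed

\end{document}
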